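\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Going Viral from a Small Seed:\\ An Equal-Area Rule for Adoption under Fast Undirected Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a well-mixed population, a product that needs social reinforcement succeeds only if a fixed share of the population is seeded. We ask on which networks an arbitrarily small share suffices, for the coupled SIS adoption and consensus model of Ruf, Paarporn and Par\'e. We assume bounded adoption rates, equally responsive communities, and an undirected opinion graph which contains the adoption graph and whose weights scale with a speed $K$. On every such network, a sufficiently cheap campaign cannot carry the product appreciably past the level that maximizes an explicit area function. If the opinion graph is vertex-transitive, with algebraic connectivity $\lambda$, and $K\le1/\lambda$, then seeding a small fraction of the communities brings the population to approximately that level and keeps it there. Without symmetry, this holds on a share of the population given by how evenly a slow Laplacian mode is spread over the ties. These results exclude a set of speeds $K\ge1$ whose logarithmic length is bounded independently of the network. When $K\lambda$ is large, in contrast, the well-mixed barrier persists. For identical bistable communities on vertex-transitive networks, and outside the excluded speeds, $K\lambda$ and the sign of one integral, if it is nonzero, decide whether the tipping point is negligible.
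\end{abstract}

\section{Introduction}

Many innovations are adopted only after reinforcement from several peers. Such ``complex'' contagions have tipping points: a small group of adopters dies out, while a large enough group converts everyone \cite{granovetter,centola2018}. They are also sensitive to network structure. Centola and Macy argued that they need wide bridges between neighborhoods \cite{centolamacy}, and in Centola's experiment a behavior spread further on a lattice than on a random network of the same degree \cite{centola2010}. With noisy thresholds, however, long ties can speed up the spread \cite{eckles}. It is therefore natural to ask which property of a network lets a small seed go viral, and which products can take advantage of it.

Ruf, Paarporn and Par\'e \cite{ruf} obtained complex contagion by coupling two simple processes, SIS adoption and linear consensus. They gave conditions on the adoption rates for the stability of the none-adopt (``flop'') and all-adopt (``hit'') equilibria. Their simulations showed a tipping point between the two, and showed that the opinion graph can turn a tie into a bottleneck. They left open the characterization of the tipping behavior and its response to control effort. Work on related models has treated antagonistic opinions \cite{she}, bistability of synchronous states \cite{samadi}, and finite-horizon control of competing products \cite{alutto}. We know of no result for these models that says which large networks allow a negligible tipping point.

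The closest earlier results concern other models. Morris \cite{morris} proved that a threshold behavior spreads from a finite set only if its threshold is at most $1/2$. He showed that this bound is approached on networks with subexponential growth and a uniform labeling. P\k{e}ski \cite{peski} found an area-type selection rule for games with random payoffs, with lattices as the extremal networks, and Montanari and Saberi \cite{montanari} related the speed of noisy best response to isoperimetric quantities. For bistable reaction-diffusion equations in Euclidean space, Maxwell's equal-area rule decides which state invades \cite{fife,aronson}. The same rule gives threshold saturation in spatially coupled chains \cite{kudekar,yedla}. The invasion results among these rely on a given geometry along which a front can travel. In general, fronts can be pinned by discreteness \cite{keener} or blocked where the medium widens \cite{berestycki}.

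This paper builds the front from the spectrum of the opinion graph instead. We work with undirected opinion graphs that contain the adoption graph, under Assumptions \ref{ass:rates} and \ref{ass:graph} below. The communities may have different adoption parameters, and the adoption graph may be directed. The contributions are as follows.
\begin{itemize}
\item On every such network, an equal-area level bounds what a sufficiently cheap campaign can achieve (Theorem \ref{th:ceiling}). If opinions mix rapidly across the whole network, the campaign already stops at the first barrier (Theorem \ref{th:mixing}).
\item On every vertex-transitive opinion graph that does not mix rapidly, a small seed approximately reaches the equal-area level, and the gain is permanent (Theorem \ref{th:transitive}). No condition on degree, growth or clustering is needed. On an arbitrary opinion graph, the same holds on a share of the population given by the width of a slow mode (Theorem \ref{th:wide}).
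\item For identical communities, these results give a dichotomy for the tipping point on vertex-transitive networks, except when the area is exactly balanced (Corollary \ref{cor:tip}).
\end{itemize}
Theorems \ref{th:ceiling}, \ref{th:wide} and \ref{th:transitive} concern fast consensus, and they exclude a set of speeds of bounded logarithmic length. A small seed means a small fraction of the communities, not a bounded number as in \cite{morris}. All constants are independent of the network, but we do not estimate them.

\subsection{Notation}
For $u,v\in\mathbb R^N$ we write $\av{u}=\frac1N\sum_iu_i$, $\av{u,v}=\frac1N\sum_iu_iv_i$ and $\|u\|^2=\av{u,u}$. Products, inequalities, minima and the positive part $u_+$ are taken entrywise. A scalar also denotes the corresponding constant vector, and $1_U$ is the indicator of a set $U$. The \emph{logarithmic length} of a set $S\subset[1,\infty)$ is $\int_S dK/K$.

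\section{Model}

Community $i\in\{1,\dots,N\}$ has an adoption level $x_i\in[0,1]$ and an opinion $o_i\in[0,1]$. These follow the model of \cite{ruf}:
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_i&=f_i(x,o_i):=-\delta_ix_i(1-o_i)+(1-x_i)\,o_i\big(\beta_{ii}+(Bx)_i\big),\\
\dot o&=-KLo+\Gamma x-o.
\end{aligned}
\end{equation}
Here $\delta_i$ is the drop rate and $\beta_{ii}$ the endogenous adoption rate. The matrix $B\ge0$ has zero diagonal and holds the exogenous adoption rates, and $\Gamma=\mathrm{diag}(\gamma_i)$ describes product quality. The opinion weights are $K\ell_{ij}$, where $K\ge1$ is the \emph{consensus speed}, and $(Lo)_i=\sum_j\ell_{ij}(o_i-o_j)$. We have taken the responsiveness $w_i^x$ of \cite{ruf} to be the same in all communities and scaled it to one.

\begin{assumption}\label{ass:rates}
For a fixed $\kappa\ge1$ and all $i$, we have $\delta_i,\beta_{ii}\in[1/\kappa,\kappa]$ and $\gamma_i\in(0,1]$. All row and column sums of $B$ are at most $\kappa$.
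\end{assumption}

\begin{assumption}\label{ass:graph}
The opinion graph is undirected and connected, with $\ell_{ij}=\ell_{ji}\ge1$ on every edge. If $B_{ij}>0$, then $ij$ is an edge of the opinion graph.
\end{assumption}

The last condition says that communities which observe each other's adoption also talk to each other. Both assumptions hold throughout. We write $\lambda$ for the smallest positive eigenvalue of $L$, so that opinions relax across the network on the time scale $1/(K\lambda)$. The opinion graph is \emph{vertex-transitive} if its weight-preserving automorphisms act transitively on the communities.

The cube $[0,1]^{2N}$ is invariant \cite{ruf}. The system is cooperative there, so the comparison principle applies \cite{smith}. We measure control effort by the share of the population that is seeded.

\begin{definition}
A \emph{campaign} is a finite list of times $t_k\ge0$ and vectors $p^k\in[0,1]^N$, $k\ge1$. At time $t_k$ the state $(x,o)$ jumps to $(\min\{1,x+p^k\},\min\{1,o+p^k\})$. The \emph{cost} is $\sum_k\av{p^k}$. \emph{Seeding a set} $S$ is the campaign with the single vector $1_S$ at time zero.
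\end{definition}

Unless stated otherwise, the system starts at the flop $0_{2N}$.

\section{Analysis}

We begin by identifying the level of adoption that the theorems single out. All proofs are in the Appendix.

\subsection{The Equal-Area Level}

\begin{lemma}\label{lem:frozen}
For each $s\in[0,1]$ there is a unique $x^*(s)\in[0,1]^N$ with $f_i(x^*(s),s)=0$ for all $i$. Each $x_i^*$ is nondecreasing and Lipschitz, with a constant depending only on $\kappa$.
\end{lemma}

Thus $x^*(s)$ is the adoption profile sustained by a common opinion $s$. Define
\begin{equation}\label{eq:area}
r(s)=\Gamma x^*(s)-s,\qquad M=(I+KL)^{-1},\qquad g(s)=Mr(s),\qquad G_i(s)=\int_0^sg_i(s')\,ds'.
\end{equation}
The number $r_i(s)$ is the net pull that adoption exerts on opinion in community $i$. The matrix $M=\int_0^\infty e^{-t(I+KL)}dt$ is symmetric and stochastic, so $g_i$ averages this pull over the communities that $i$ hears from. We call $G_i$ the \emph{area function}.

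Fix a tolerance $\eps\in(0,1/2]$. Let $s_i^-$ and $s_i^+$ be the smallest and largest $s\in[0,1]$ with $G_i(s)\ge\max G_i-\eps$. Unless $G_i$ has nearly tied maxima, both are close to its maximizer, the \emph{equal-area level}. For a vector of levels $s$, the excess and deficit of the state are
\[
E_i^+(t;s)=\max\{0,\ o_i(t)-s_i,\ x_i(t)-x_i^*(s_i)\},\qquad
E_i^-(t;s)=\max\{0,\ s_i-o_i(t),\ x_i^*(s_i)-x_i(t)\}.
\]

In Theorems \ref{th:ceiling}--\ref{th:transitive}, the positive constants $\eta$, $C$ and $T$ depend \emph{only on $\eps$ and $\kappa$}. The excluded set of speeds may depend on the network and its parameters.

\subsection{Limits on Cheap Campaigns}

\begin{theorem}\label{th:ceiling}
There are $\eta$ and $C$ such that, for all $K\ge1$ outside a set of logarithmic length at most $C$, every campaign of cost at most $\eta$ satisfies $\av{E^+(t;s^+)}\le\eps$ for all $t\ge0$.
\end{theorem}

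This bound holds however the seeds are placed and timed. Rapid mixing imposes a second bound.

\begin{theorem}\label{th:mixing}
There is $\eta$ such that, if $K\lambda\ge1/\eta$ and a level $m\in[0,1]$ has $\av{r(m)}\le-\eps$, then every campaign of cost at most $\eta$ satisfies $\av{E^+(t;m)}\le\eps$ for all $t\ge0$.
\end{theorem}

On a rapidly mixing network, a single level with negative average pull therefore stops the product, however much positive area lies beyond it.

\subsection{Going Viral}

For a nonconstant $\phi\in\mathbb R^N$, define its local energy, width and rate by
\begin{equation}\label{eq:width}
e_i=\frac12\sum_j\ell_{ij}(\phi_i-\phi_j)^2,\qquad
\omega(\phi)=\frac{\av{e}^2}{\av{e^2}},\qquad
\lambda(\phi)=\frac{\|L\phi\|^2}{\av{\phi,L\phi}}.
\end{equation}
Note that $\av e=\av{\phi,L\phi}$, and that $\lambda(\phi)$ is the eigenvalue if $\phi$ is an eigenvector. The width lies in $(0,1]$. It is close to one when $\phi$ varies evenly across the network, and close to zero when the variation is concentrated on a few ties. It thus gives a spectral meaning to the wide bridges of \cite{centolamacy}.

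\begin{theorem}\label{th:wide}
There are $C$ and $T$ with the following property. Let $\phi$ be nonconstant. For all $K\in[1,1/\lambda(\phi)]$ outside a set of logarithmic length at most $C$, there are sets $S$ and $U$ with $|S|\le\eps N$ and $|U|\ge(\omega(\phi)-\eps)N$ such that seeding $S$ gives
\[
\av{1_U,E^-(t;s^-)}\le\eps\qquad\text{for all }t\ge T.
\]
\end{theorem}

On vertex-transitive graphs the width drops out.

\begin{theorem}\label{th:transitive}
There are $C$ and $T$ with the following property. Let the opinion graph be vertex-transitive. For all $K\in[1,1/\lambda]$ outside a set of logarithmic length at most $C$, there is a set $S$ with $|S|\le\eps N$ such that seeding $S$ gives
\[
\av{E^-(t;s^-)}\le\eps\qquad\text{for all }t\ge T.
\]
\end{theorem}

Only the opinion graph is required to be symmetric. The parameters $B,\delta_i,\beta_{ii},\gamma_i$ are arbitrary within the two assumptions.

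Theorems \ref{th:ceiling} and \ref{th:transitive} match. Fix a budget $0<c\le\min\{\eta,\eps\}$ and apply Theorem \ref{th:transitive} with tolerance $c$. For $K\in[1,1/\lambda]$ outside the two excluded sets, the best long-run mean adoption attainable at cost $c$ lies between
\[
\frac1N\sum_ix_i^*(s_i^-)-\eps\qquad\text{and}\qquad\frac1N\sum_ix_i^*(s_i^+)+\eps.
\]

\subsection{Tipping Points of Exceptional Products}

Suppose now that the communities are \emph{identical and bistable}. By this we mean that $\gamma_i=1$, $\delta_i=\delta$, $\beta_{ii}=b$ and $\sum_jB_{ij}=\beta$ for all $i$, where $b<\delta<b+\beta$. Put $\theta=(\delta-b)/\beta$. The state $x=o=\theta$ is the unstable equilibrium of \cite{ruf}.

Define the \emph{tipping point} $c^*$ as the infimum of the costs of campaigns after which the state converges to the hit $1_{2N}$. A uniform seed above $\theta$ increases to the hit, so $c^*\le\theta$ on every network. All communities have the same area function, and its value at $s=1$ is
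\begin{equation}\label{eq:A}
\mathcal A=\int_0^1\frac{\beta\,x(1-x)(x-\theta)}{\delta+\beta(1-x)(x-\theta)}\,dx.
\end{equation}

\begin{corollary}\label{cor:tip}
For identical bistable communities there are $c_0,K_0>0$, depending only on $b,\beta,\delta,\kappa$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\mathcal A<0$ and $K\ge K_0$, then $c^*\ge c_0$ on every network.
\item[(b)] If $K\lambda\ge K_0$, then $c^*\ge c_0$, whatever the sign of $\mathcal A$.
\item[(c)] If $\mathcal A>0$ and the opinion graph is vertex-transitive, then $c^*\le\eps$ for all $K\in[1,1/\lambda]$ outside a set of logarithmic length at most $C(\eps,b,\beta,\delta,\kappa)$.
\end{enumerate}
\end{corollary}

Replacing the denominator in \eqref{eq:A} by $\delta$ increases the integrand, so $\mathcal A<\beta(1-2\theta)/(12\delta)$. Hence $\mathcal A>0$ forces $\theta<1/2$, in agreement with Morris's bound. Conversely, for fixed $\theta<1/2$ we have $\mathcal A>0$ once $\beta/b$ is small. Table \ref{tab} collects the conclusions.

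\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
&$K\lambda\le1$&$K\lambda\ge K_0$\\ \hline
$\mathcal A>0$&$c^*\le\eps$&$c_0\le c^*\le\theta$\\
$\mathcal A<0$&$c_0\le c^*\le\theta$&$c_0\le c^*\le\theta$
\end{tabular}
\caption{The tipping point for identical bistable communities on a vertex-transitive opinion graph, outside the excluded speeds.}
\label{tab}
\end{table}

\section{Examples}

In this section the communities are identical and bistable, with $\mathcal A>0$, and all edges have $\ell_{ij}=1$.

\subsection{Lattices and Random Networks}
On the torus $(\mathbb Z/n\mathbb Z)^2$ with $n\ge4$ even, let $\phi$ be the distance of the first coordinate from zero. Then $e=1$ and $\|L\phi\|^2=8/n$. Proposition \ref{prop:front} of the Appendix applies directly, with $D=\|\sigma\|_K=0$. As in Corollary \ref{cor:tip}(c), it gives $c^*\le\eps$ whenever $K$ and $n/K$ are large, with no further excluded speeds. A random $4$-regular graph has the same degree, but its $\lambda$ is bounded away from zero with high probability \cite{friedman}. There $c^*\ge c_0$ for all large $K$. This agrees with the contrast observed in \cite{centola2010}.

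\subsection{Wide Bridges and Bottlenecks}
Arrange $n$ equal groups in a line. Give each community exactly $d$ ties to each adjacent group, in any pattern, and any ties within its own group that make the graph connected. The group index $\phi$ has $\omega(\phi)\ge1-2/n$ and $\lambda(\phi)=2d/(n-1)$. For large $n/d$ and nonexcluded speeds, Theorem \ref{th:wide} shows that a small seed converts almost everyone, although the network need have no symmetry.

Now take a barbell, made of two cliques of size $N/2$ joined by one tie. Here $\lambda\le4/N$. Nevertheless, we show after the proof of Theorem \ref{th:mixing} that $c^*\ge\eta$ for all $K\in[1,\eta N]$, with $\eta>0$ independent of $N$. So transitivity cannot simply be dropped from Theorem \ref{th:transitive}.

\section{Conclusion}
Under Assumptions \ref{ass:rates} and \ref{ass:graph}, and outside a set of speeds of bounded logarithmic length, an area function limits how far a cheap campaign can take a product. On vertex-transitive opinion graphs the limit is approximately reached when $K\lambda\le1$, while for large $K\lambda$ the first barrier stops the spread. Slow consensus, directed opinion graphs, bounded confidence and the balanced case $\mathcal A=0$ remain open. We also do not know whether any speeds must be excluded once $K$ and $1/(K\lambda)$ are both large.

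\section{Appendix}

We use the seminorm
\[
\|u\|_K^2=\av{KLu,u}=\frac K{2N}\sum_{i,j}\ell_{ij}(u_i-u_j)^2.
\]
It satisfies $|\av{KLu,v}|\le\|u\|_K\|v\|_K$ and $\|uv\|_K\le\|u\|_\infty\|v\|_K+\|v\|_\infty\|u\|_K$. For a scalar function $F$, we have $\|F(u)\|_K\le\mathrm{Lip}(F)\|u\|_K$. Since $B_{ij}\le\kappa\ell_{ij}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:edge}
\frac1N\sum_{i,j}B_{ij}|u_i-u_j|\le\kappa\sqrt{2/K}\,\|u\|_K.
\end{equation}
Constants $C$ may change from line to line, but never depend on $N$, $K$ or the network.

\subsection{The Adoption Layer}

For $s\in[0,1]$ and $y\in[0,\kappa]$, put
\[
h_i(s,y)=\frac{s(\beta_{ii}+y)}{\delta_i(1-s)+s(\beta_{ii}+y)}.
\]
The denominator lies in $[1/\kappa,2\kappa]$, and $f_i(x,s)$ has the sign of $h_i(s,(Bx)_i)-x_i$. The function $h_i$ is nondecreasing in both arguments. Moreover $\partial_sh_i\le2\kappa^4$ and $1/\kappa\le\partial f_i/\partial o_i\le2\kappa$.

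\begin{proof}[Proof of Lemma \ref{lem:frozen}]
Fix $s$. By Brouwer's theorem there is a solution of $x^*=h(s,y^*)$ with $y^*=Bx^*$. Since $h_i(s,y)/(\beta_{ii}+y)$ is nonincreasing in $y$,
\[
|h_i(s,y)-x_i^*|\le\frac{x_i^*}{\beta_{ii}+y_i^*}\,|y-y_i^*|.
\]
Let $A=\mathrm{diag}\big(x_i^*/(\beta_{ii}+y_i^*)\big)B$. Then $A\le\kappa B$ and $Ax^*\le\rho x^*$, where $\rho=\kappa^2/(1+\kappa^2)<1$. As $s/(2\kappa^2)\le x_i^*\le2\kappa^2s$, we get $A^k1_N\le4\kappa^4\rho^k$. This also holds for $s=0$, where $A=0$.

Suppose that $X,O\in[0,1]^N$ and $R\ge0$ satisfy $\pm(X-h(O,BX))\le R$, for one choice of sign. Then $Y=(\pm(X-x^*))_+$ obeys
\begin{equation}\label{eq:rec}
Y\le AY+2\kappa^4(\pm(O-s))_++R.
\end{equation}
Take $O=s'$ constant and $R=0$, and iterate. This gives $\|Y\|_\infty\le C(\pm(s'-s))_+$, which proves uniqueness, monotonicity and the Lipschitz bound.
\end{proof}

Iterating \eqref{eq:rec} only $J$ times gives, under the same hypothesis on $X,O,R$ and for every $s$,
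\begin{equation}\label{eq:local}
(\pm(X-x^*(s)))_+\le4\kappa^4\rho^J+\sum_{k<J}(\kappa B)^k\big[2\kappa^4(\pm(O-s))_++R\big].
\end{equation}

\subsection{Averaging and the Excluded Speeds}

The next lemma says that, at most speeds, a vector can be replaced by its local average and that this average varies slowly. Averaging with the resolvent is an idea from Kipnis and Varadhan \cite{kipnis}.

\begin{lemma}\label{lem:scale}
For all $\xi,w\in\mathbb R^N$,
\[
|\av{\xi-M\xi,w}|\le\|M\xi\|_K\|w\|_K,\qquad\int_1^\infty\|M\xi\|_K^2\,\frac{dK}K\le\|\xi\|^2.
\]
\end{lemma}
\begin{proof}
The first bound follows from $\xi-M\xi=KLM\xi$. For the second, expand $\xi$ in eigenvectors of $L$, and use $\int_0^\infty\mu(1+K\mu)^{-2}dK=1$ for each eigenvalue $\mu>0$.
\end{proof}

Let $C_1=C_1(\kappa)\ge1$ be a Lipschitz constant for all $x_i^*$ and $r_i$, and hence for all $g_i$. Set
\[
a=\frac\eps2,\qquad\alpha=\frac a{2C_1+10},\qquad n=\lceil C_1/\alpha\rceil,\qquad D=\sum_{k=0}^n\|g(k/n)\|_K.
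\]
The vectors $r(k/n)$ do not depend on $K$ and have entries in $[-1,1]$. By Lemma \ref{lem:scale},
\begin{equation}\label{eq:bad}
\{K\ge1:D>\eta\}\ \text{ has logarithmic length at most }\ (n+1)^2/\eta^2.
\end{equation}

Fix a finite $\alpha$-net, in the uniform norm, of the set of $C_1$-Lipschitz functions $[0,1]\to[-1,1]$. Call its elements \emph{types}, and assign to each $i$ a type within $\alpha$ of $g_i$. For a type $\bar g$, let $m^\pm$ be a maximizer of $\int_0^s\bar g\pm as$ over $s\in[0,1]$. Then
\begin{equation}\label{eq:margin}
\int_{m^\pm}^s\bar g\le-a|s-m^\pm|\qquad\text{whenever }\pm(s-m^\pm)\ge0.
\end{equation}
If $i$ has type $\bar g$, then $G_i(m^\pm)\ge\max G_i-a-\alpha$. Therefore
\begin{equation}\label{eq:levels}
m^+\le s_i^+\qquad\text{and}\qquad m^-\ge s_i^-.
\end{equation}

Let $\zeta(t)=\min\{1,(2-t)_+\}$, and define the cutoff
\[
\chi_i^{\bar g}=\zeta\Big(\alpha^{-1}\max_k|g_i(k/n)-\bar g(k/n)|\Big).
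\]
It equals one on the communities of type $\bar g$, and $\|\chi^{\bar g}\|_K\le D/\alpha$. Let $\pi_k$ be the hat functions of the grid $\{k/n\}$. Linear interpolation on this grid changes a $C_1$-Lipschitz function by at most $\alpha/2$. Hence, whenever $\chi_i^{\bar g}>0$,
\begin{equation}\label{eq:split}
\Big|r_i(s)-\bar g(s)-\sum_k\pi_k(s)\big(r_i(k/n)-g_i(k/n)\big)\Big|\le3\alpha\qquad\text{for all }s\in[0,1].
\end{equation}

\subsection{A Monotone Barrier}

We have no exact potential for \eqref{eq:model}. In its place we dominate the solution by the endpoint of a monotone path, along which an area balance holds approximately.

Fix $m\in[0,1]$, a campaign, and any initial state. Put $t_0=0$, and let $p^0$ be the excess $E^+(0;m)$ of the initial state. Define
\[
P=\sum_{k\ge0}p^k,\qquad R=\min\{1,P+2\kappa MP\},\qquad q(t)=\sum_{t_k\le t}e^{-(t-t_k)(I+KL)}p^k.
\]
Let $(X,O)(\tau)$ start at $(x^*(m),m)$ and solve
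\begin{equation}\label{eq:path}
X'=\big(\min\{1,h(O,BX)+R\}-X\big)_+,\qquad O'=(\Gamma X-O-KLO)_+.
\end{equation}
This path is nondecreasing and stays in the cube. It therefore converges to a point $(\bar X,\bar O)$ at which both right-hand sides vanish. Part (iii) below is an averaged graph analogue of Modica's gradient bound \cite{modica}.

\begin{lemma}\label{lem:path}
Let $u=O-m$, $I_{ij}=\int_0^\infty(u_i-u_j)^2u_i'\,d\tau$ and $\Delta_i=\sum_jB_{ij}\sup_\tau|u_i-u_j|$.
\begin{enumerate}
\item[(i)] For all $t\ge0$, $x(t)\le\bar X$ and $o(t)\le\bar O+q(t)$.
\item[(ii)] For all $\tau$, $X\le h(O,BX)+R$. Also $(KLO)_i\le\gamma_iX_i-O_i$ whenever $O_i'>0$, and for all $\tau$ if $m=0$.
\item[(iii)] For all $\tau$, $\|O\|_K^2\le2$. Moreover $\frac K{2N}\sum_{i,j}\ell_{ij}I_{ij}\le1$ and $\av\Delta\le\kappa(12/K)^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Y=h(\bar O,B\bar X)\ge x^*(m)$, and define
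\[
\hat x(t)=\min\Big\{1,\ Y+\sum_{t_k\le t}p^k+2\kappa\int_0^tq\Big\},\qquad\hat o(t)=\min\{1,\bar O+q(t)\}.
\]
Since $\int_0^\infty q=MP$, we have $\hat x\le\min\{1,Y+R\}\le\bar X$. If $\hat x_i<1$, then $\hat x_i\ge Y_i\ge h_i(\bar O_i,(B\hat x)_i)$. Thus $f_i(\hat x,\bar O_i)\le0$, and so $f_i(\hat x,\hat o_i)\le2\kappa q_i=\frac d{dt}\hat x_i$. If $\hat o_i<1$, then $(I+KL)\bar O\ge\Gamma\bar X$ gives $\frac d{dt}\hat o_i\ge(\Gamma\hat x-\hat o-KL\hat o)_i$. In a coordinate equal to one, the vector field is nonpositive. So $(\hat x,\hat o)$ is a supersolution. It dominates the initial state and undergoes the jumps of the campaign. Comparison gives (i).

(ii) Consider $h_i(O_i,(BX)_i)+R_i-X_i$. It can decrease only through an increase of $X_i$, and $X_i$ increases only while this quantity is positive. It starts nonnegative, so it stays nonnegative. When $m=0$, the same argument applies to $\gamma_iX_i-O_i-(KLO)_i$ and $O_i$. The remaining claim is immediate from \eqref{eq:path}.

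(iii) By (ii), $(KLu)_iu_i'\le u_i'$. Integrating and averaging gives $\frac12\|u\|_K^2\le1$. Next, direct differentiation shows that
\[
\frac d{d\tau}\sum_{i,j}\ell_{ij}(u_i-u_j)^2(u_i+u_j)=8\sum_iu_iu_i'(Lu)_i-2\sum_{i,j}\ell_{ij}(u_i-u_j)^2u_i'.
\]
The sum on the left starts at zero and is nonnegative. Hence
\[
2\sum_{i,j}\ell_{ij}I_{ij}\le\frac8K\sum_i\int_0^\infty u_iu_i'\,d\tau\le\frac{4N}K.
\]
Since $u$ is nondecreasing, $\sup_\tau|u_i-u_j|^3\le3(I_{ij}+I_{ji})$. Thus $\frac1N\sum_{i,j}\ell_{ij}\sup_\tau|u_i-u_j|^3\le12/K$. H\"older's inequality with weights $B_{ij}\le\kappa\ell_{ij}$ gives the bound on $\av\Delta$.
\end{proof}

\begin{lemma}\label{lem:hold}
For every $\eps'>0$ there is $\eta=\eta(\eps',\eps,\kappa)>0$ with the following property. Fix a type $\bar g$ and a sign, put $m=m^\pm$, and let $0\le\chi\le\chi^{\bar g}$. Consider a solution with any initial state, subject to a campaign of cost at most $\eta$ for the sign $+$ and to no campaign for the sign $-$. If $1/K$, $D$, $\|\chi\|_K$ and the initial value of $\av{\chi,E^\pm(\cdot\,;m)}$ are at most $\eta$, then $\av{\chi,E^\pm(t;m)}\le\eps'$ for all $t\ge0$.
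\end{lemma}

\begin{proof}
Take the sign $+$ and use the path \eqref{eq:path}. We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly in the network and in time.

By the spectral theorem, $\|M\chi-\chi\|\le\|\chi\|_K$ and $\|e^{-tKL}\chi-\chi\|\le\sqrt t\,\|\chi\|_K$. Since $\|p^0\|\le1$ and the campaign costs at most $\eta$, it follows that $\av{\chi,R}=o(1)$ and $\av{\chi,q(t)}=o(1)$.

Take the $i$th entry of \eqref{eq:local} with $s=O_i(\tau)$. The triangle inequality along walks in the adoption graph gives
\[
\sum_j(B^k)_{ij}|O_j-O_i|\le\sum_{l<k}\kappa^{k-1-l}(B^l\Delta)_i.
\]
Therefore, for all $\tau$ and with a constant $C_J$ depending on $J$ and $\kappa$,
\begin{equation}\label{eq:Z}
X_i\le x_i^*(O_i)+Z_i,\qquad Z=4\kappa^4\rho^J+C_J\sum_{k<J}B^k(\Delta+R).
\end{equation}
For $v\ge0$, \eqref{eq:edge} gives $\av{\chi,Bv}\le\kappa\av{\chi,v}+C\eta\|v\|_\infty$. We have $\Delta+R\le\kappa+1$ and $\av{\chi,\Delta+R}=o(1)$. So $\av{\chi,Z}\le4\kappa^4\rho^J+o(1)$ for each fixed $J$. Letting $J$ grow slowly as $\eta\to0$, we obtain $\av{\chi,Z}=o(1)$.

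By Lemma \ref{lem:path}(ii) and \eqref{eq:Z},
\[
(KLu)_i\,u_i'\le\big(r_i(O_i)+Z_i\big)u_i'.
\]
Multiply by $\chi_i$, integrate over $\tau$, and average over $i$. With $\bar u=\bar O-m$, the left side becomes
\[
\frac K{2N}\sum_{i,j}\ell_{ij}\Big[\frac{\chi_j}2(\bar u_i-\bar u_j)^2+(\chi_i-\chi_j)\int_0^\infty(u_i-u_j)u_i'\,d\tau\Big].
\]
The integral is at most $I_{ij}^{1/2}$ in absolute value. By Lemma \ref{lem:path}(iii), the whole expression is therefore at least $-\|\chi\|_K$.

Put $\Pi_k(s)=\int_m^s\pi_k$. By \eqref{eq:margin} and \eqref{eq:split}, the right side is at most
\[
-(a-3\alpha)\av{\chi,\bar u}+\sum_k\av{r(k/n)-g(k/n),\ \chi\Pi_k(\bar O)}+\av{\chi,Z}.
\]
By Lemma \ref{lem:scale}, the middle sum is at most $D(\sqrt2+\|\chi\|_K)$. Hence $\av{\chi,\bar u}=o(1)$. Finally, Lemma \ref{lem:path}(i) and \eqref{eq:Z} give $E^+(t;m)\le C_1\bar u+Z+q(t)$, which proves the claim.

For the sign $-$, let $p^0=E^-(0;m)$ and define $R$ and $q$ as before. Use the nonincreasing path from $(x^*(m),m)$ given by
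\[
X'=-\big(X-(h(O,BX)-R)_+\big)_+,\qquad O'=-(O+KLO-\Gamma X)_+,
\]
and put $u=m-O$. With the inequalities reversed, the proof of Lemma \ref{lem:path}(i) shows that $\big((Y-p^0-2\kappa\int_0^tq)_+,\ (\bar O-q)_+\big)$ is a subsolution. Hence $x\ge\bar X$ and $o\ge\bar O-q$. Along the path, $X\ge h(O,BX)-R$ and $(KLu)_iu_i'\le(O_i-\gamma_iX_i)u_i'\le u_i'$, so part (iii) is unchanged. The lower sign in \eqref{eq:local} gives $X_i\ge x_i^*(O_i)-Z_i$. Thus $(KLu)_iu_i'\le(-r_i(O_i)+Z_i)u_i'$. Since $-\int_0^\infty r_i(O_i)u_i'\,d\tau=\int_m^{\bar O_i}r_i$, the two estimates above apply as written.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ceiling}]
Apply Lemma \ref{lem:hold} to each type, with the sign $+$, with $\chi=\chi^{\bar g}$, and with $\eps'$ equal to $\eps$ divided by the number of types. The flop has zero excess. So the hypotheses hold once the cost, $1/K$ and $D$ are small. By \eqref{eq:bad}, this excludes a set of speeds of bounded logarithmic length. Sum over the types and use \eqref{eq:levels}.
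\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mixing}]
Use the path \eqref{eq:path} started from level zero. Then $\av R\le(1+2\kappa)\eta$ and $\av{q(t)}\le\eta$. By Lemma \ref{lem:path}(iii), $\|O-\av O\|^2\le2/(K\lambda)\le2\eta$.

Choose $J$ large and then $\eta\le\eps/3$ small. As long as $\av O\le m$, this variance bound and \eqref{eq:local} give
\[
\av{(O-m)_+}\le\eps/3,\qquad\av{(X-x^*(m))_+}\le\eps/3.
\]
Averaging Lemma \ref{lem:path}(ii) then gives $\av O\le\av{\Gamma X}\le m+\av{r(m)}+\eps/3\le m-2\eps/3$. By continuity, $\av O$ never reaches $m$. The displayed bounds therefore hold in the limit, and Lemma \ref{lem:path}(i) finishes the proof.
\end{proof}

For the barbell, take $m=\theta/2$, where $r(m)<0$. The bound $\|O\|_K^2\le2$ shows that $O$ has mean square distance at most $4/(KN)$ from its two clique averages. Summing Lemma \ref{lem:path}(ii) over a clique shows that its average of $O$ exceeds its average of $X$ by at most $2K/N$. If the cost and $K/N$ are small, the argument just given shows that neither clique average can be the first to reach $m$. So the hit is not reached.

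\subsection{Building a Front}

We now use $\phi$ as a spatial coordinate. The local average $\sigma=Me$ plays the role of a diffusion coefficient.

\begin{proposition}\label{prop:front}
For every $Q\ge1$ there are $\eta,T>0$, depending only on $Q,\eps,\kappa$, with the following property. Let $\phi\in\mathbb R^N$ have $\|e\|^2\le Q$, and put $\sigma=Me$ and $U=\{i:\sigma_i\ge\eps^2\}$. Suppose that
\begin{equation}\label{eq:small}
K^{-1/2},\quad\sqrt K\,\|L\phi\|,\quad\|\sigma\|_K,\quad D\qquad\text{are all at most }\eta.
\end{equation}
Then seeding a suitable set of at most $\eps N$ communities gives $\av{1_U,E^-(t;s^-)}\le\eps$ for all $t\ge T$.
\end{proposition}

\begin{proof}
We choose $\eta\le1$ last. All other constants depend only on $Q,\eps,\kappa$.

\emph{Step 1: profiles.} Fix a type $\bar g$ and put $m=m^-$. If $m=0$, the communities of this type have zero deficit by \eqref{eq:levels}, so we discard the type. Otherwise \eqref{eq:margin} gives $\bar g(m)\ge a$. As in the classical construction \cite{aronson}, solve
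\[
V''=\tfrac34a-\bar g(V),\qquad V(0)=m,\qquad V'(0)=0,
\]
with $\bar g$ extended by $\bar g(0)$ to negative arguments. We have $V''(0)<0$, and \eqref{eq:margin} gives $\frac12V'^2\ge\frac a4(m-V)$ while $V\ge0$. So $V$ decreases and crosses zero with negative slope.

Extend $V$ by $m$ to the left, and level it off at a negative value shortly after the crossing. Then mollify with a narrow kernel and translate. The result is a smooth nonincreasing function, still called $V$. It equals $m$ on $(-\infty,0]$, is eventually a negative constant, and satisfies $V''+\bar g(V)\ge a/2$ wherever $V\ge0$.

\emph{Step 2: classes.} Let $\sigma_{\max}=\sqrt{2Q/\eps}$. Since $\|\sigma\|^2\le Q$, at most $\eps N/2$ communities have $\sigma_i>\sigma_{\max}$. Choose $\alpha'>0$ with $2\alpha'\|V''\|_\infty\le\alpha\eps^2$ for every type, and a finite $\alpha'$-net in $[\eps^2,\sigma_{\max}]$. A \emph{class} consists of a type $\bar g$ and a point $\bar\sigma$ of this net. Its profile and cutoff are
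\[
W(y)=V(y/\sqrt{\bar\sigma}),\qquad\chi=\chi^{\bar g}\,\zeta(|\sigma-\bar\sigma|/\alpha').
\]
Then $\|\chi\|_K\le C\eta$, and
\begin{equation}\label{eq:profile}
\sigma_iW''(y)+\bar g(W(y))\ge a/2-\alpha\qquad\text{whenever }\chi_i>0\text{ and }W(y)\ge0.
\end{equation}
Every $i\in U$ of a retained type with $\sigma_i\le\sigma_{\max}$ has $\chi_i=1$ for some class of its own type.

Let $\eta'$ be the constant of Lemma \ref{lem:hold} when $\eps'$ is $\eps/2$ divided by the number of classes. By that lemma and \eqref{eq:levels}, it suffices to find one seed set and one time $T$ such that
\begin{equation}\label{eq:goal}
\av{\chi,E^-(T;m)}\le\eta'\qquad\text{for every class.}
\end{equation}

\emph{Step 3: the seed.} Put $\nu=\min\{\alpha,\eta'/(2C_1+2)\}$. Choose $l,\mu>0$ such that every profile $W$ is constant on $[l,\infty)$ and has $\mu\|W'\|_\infty\le\nu/(\kappa C_1)$. Set
\[
\Lambda=\frac{4(l+1)}\nu,\qquad T=\frac{\Lambda/2-l-2}\mu,\qquad d(y)=\mathrm{dist}(y,\Lambda\mathbb Z),\qquad\psi=\frac\phi{\sqrt K}+y_0.
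\]
Let $S=\{i:d(\psi_i)\le l+1\}$ and $S'=\{i:d(\psi_i)\ge\Lambda/2-l-1\}$. Averaging over $y_0\in[0,\Lambda]$, we can choose $y_0$ so that $|S\cup S'|\le\nu N\le\eps N$. We seed $S$.

Fix a class. For $0\le t\le T$ define
\[
F(t,y)=W(d(y)-1-\mu t),\qquad u_i(t)=F(t,\psi_i),\qquad z_i(t)=x_i^*\big((u_i(t)-\nu)_+\big).
\]
The function $F$ is constant near the corners of $d$, so it is smooth with bounded derivatives. Also $\|\psi\|_K^2=\av e\le\sqrt Q$, and hence $\|u\|_K\le C$. Put
\[
v=(u-o)_+,\qquad\xi=(z-x)_+,\qquad\Phi=\|\chi v\|^2+\|\chi\xi\|^2.
\]
Both $v$ and $\xi$ have entries in $[0,1]$. Outside $S$ we have $u_i(0)<0$ and $z_i(0)=0$, so $\Phi(0)=0$. We will show that $\dot\Phi\le C(\Phi+\eta)$ almost everywhere.

\emph{Step 4: opinions.} Let $w=\chi^2v$. By \eqref{eq:model},
\begin{equation}\label{eq:three}
\tfrac12\tfrac d{dt}\|\chi v\|^2=\av{\dot u+KLu-\Gamma z+u,w}-\av{KL(u-o),w}+\av{\Gamma(z-x)-(u-o),w}.
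\end{equation}
The last term is at most $\|\chi\xi\|\|\chi v\|\le\Phi$. Where $v_i>0$ we have $(L(u-o))_i\ge(Lv)_i$. Therefore
\[
\av{KL(u-o),w}\ge\av{KLv,\chi^2v}=\|\chi v\|_K^2-\frac K{2N}\sum_{i,j}\ell_{ij}v_iv_j(\chi_i-\chi_j)^2\ge\|\chi v\|_K^2-\|\chi\|_K^2.
\]

It remains to bound the first term of \eqref{eq:three}. On an edge $ij$ we have $|\psi_i-\psi_j|\le\sqrt{2e_i/K}$, because $\ell_{ij}\ge1$. Taylor's formula gives
\[
\big|(KLu)_i-F_y(t,\psi_i)\sqrt K(L\phi)_i+F_{yy}(t,\psi_i)e_i\big|\le CK^{-1/2}e_i^{3/2}.
\]
Lemma \ref{lem:scale} lets us replace $e$ by $\sigma$ at a cost of $\|\sigma\|_K\|F_{yy}(t,\psi)w\|_K$. Using \eqref{eq:small} and $\av{e^{3/2}}\le Q^{3/4}$, we obtain
\[
\av{KLu,w}\le-\av{\sigma F_{yy}(t,\psi),w}+C\eta(1+\|w\|_K).
\]
Where $w_i>0$, we have $u_i>0$, $\chi_i>0$ and $\gamma_iz_i-u_i\ge r_i(u_i)-C_1\alpha$. Apply \eqref{eq:split}, and then Lemma \ref{lem:scale} with the test vectors $\pi_k(u_+)w$. This gives
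\[
\av{\Gamma z-u,w}\ge\av{\bar g(u)-(C_1+3)\alpha,w}-C\eta(1+\|w\|_K).
\]
Now $\dot u\le\alpha$ and $(C_1+5)\alpha=a/2$. By \eqref{eq:profile}, the first term of \eqref{eq:three} is thus at most $C\eta(1+\|w\|_K)$. Since $\|w\|_K\le\|\chi v\|_K+\|\chi\|_K$, we conclude that
\[
\tfrac12\tfrac d{dt}\|\chi v\|^2\le C\eta(1+\|\chi v\|_K)-\|\chi v\|_K^2+\Phi\le C(\Phi+\eta).
\]

\emph{Step 5: adoption.} Suppose that $\xi_i>0$. Then $z_i>0$, so $s=u_i-\nu>0$. Since $f_i(x^*(s),s)=0$ and $\partial f_i/\partial o_i\ge1/\kappa$,
\[
\dot z_i\le C_1\mu\|W'\|_\infty\le\nu/\kappa\le f_i(x^*(s),u_i).
\]
We also have $x_i^*(s)=z_i$ and $x_j^*(s)\le x_j+\xi_j+C_1|u_i-u_j|$. The function $f_i$ is Lipschitz in $x_i$, $o_i$ and $(Bx)_i$, and nondecreasing in the last two. Hence
\[
\dot z_i-\dot x_i\le C\Big(\xi_i+v_i+\sum_jB_{ij}\big(\xi_j+|u_i-u_j|\big)\Big).
\]
Multiply by $\chi_i^2\xi_i$ and average. Use $\chi_i\xi_j\le\chi_j\xi_j+|\chi_i-\chi_j|$, the bound $\kappa$ on the operator norm of $B$, and \eqref{eq:edge} for $u$ and $\chi$. The result is $\frac d{dt}\|\chi\xi\|^2\le C(\Phi+\eta)$.

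Gr\"onwall's inequality now gives $\Phi(T)\le C\eta$. Outside $S'$ we have $u_i(T)=m$, so $E_i^-(T;m)\le v_i+\xi_i+C_1\nu$ there. Thus
\[
\av{\chi,E^-(T;m)}\le(C_1+1)\nu+C\sqrt\eta\le\eta'/2+C\sqrt\eta.
\]
This proves \eqref{eq:goal} for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wide}]
If $\omega(\phi)\le\eps$, take $S$ and $U$ empty. Otherwise normalize $\phi$ so that $\av e=1$. Then $\|e\|^2=1/\omega(\phi)\le1/\eps$ and $\|L\phi\|^2=\lambda(\phi)$. Apply Proposition \ref{prop:front} with $Q=1/\eps$.

Within $[1,1/\lambda(\phi)]$, each of the first two conditions in \eqref{eq:small} fails on a set of logarithmic length at most $2\log(1/\eta)$. The other two fail on sets of bounded logarithmic length, by Lemma \ref{lem:scale} and \eqref{eq:bad}. Finally,
\[
1=\av\sigma\le\eps^2+\|\sigma\|\sqrt{|U|/N}.
\]
Since $\|\sigma\|\le\|e\|$, this gives $|U|/N\ge(1-\eps^2)^2\omega(\phi)\ge\omega(\phi)-\eps$.
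\end{proof}

For a transitive graph we need a slow mode whose averaged energy is appreciable at almost every community, and a random eigenvector provides one. Symmetrized eigenfunctions were used by Lee and Peres \cite{leeperes} to bound the escape of random walks. Erschler and Ozawa \cite{erschler} proved a related central limit theorem by averaging the quadratic variation of a harmonic cocycle.

\begin{proof}[Proof of Theorem \ref{th:transitive}]
Let $\phi$ be a centered isotropic Gaussian vector in the $\lambda$-eigenspace of $L$. Its law is invariant under the automorphisms of the graph, so we can scale it to have $\mathbb Ee_i=1$ for all $i$. Then $\mathbb E\sigma_i=1$ and $\mathbb E\|L\phi\|^2=\lambda$.

Each $e_i$ and each $\sigma_i$ is a nonnegative quadratic form in $\phi$. It therefore has the law of $Y=\sum_k\mu_k\xi_k^2$, where the $\xi_k$ are independent standard normal variables, $\mu_k\ge0$ and $\sum_k\mu_k=1$. Such a variable satisfies
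\[
\mathbb EY^2\le3,\qquad\mathbb E\exp(-tY)=\prod_k(1+2t\mu_k)^{-1/2}\le(1+2t)^{-1/2}\quad(t\ge0).
\]
Taking $t=1/(2\eps^2)$ gives $\mathbb P(Y<\eps^2)\le2\eps$.

Put $H(K)=\mathbb E\|\sigma\|_K^2$. By Lemma \ref{lem:scale}, $\int_1^\infty H(K)\,dK/K\le3$. For each $K$, Markov's inequality shows that each of the four bounds
\[
\|e\|^2\le15,\qquad\|L\phi\|^2\le5\lambda,\qquad\|\sigma\|_K^2\le5H(K),\qquad N-|U|\le10\eps N
\]
fails with probability at most $1/5$. Some $\phi$ therefore satisfies all four.

Take $\eta$ from Proposition \ref{prop:front} with $Q=15$. Exclude the speeds at which one of $1/K$, $5K\lambda$, $5H(K)$ and $D^2$ exceeds $\eta^2$. Within $[1,1/\lambda]$ these form a set of bounded logarithmic length. At every other speed, the proposition gives $\av{E^-(t;s^-)}\le11\eps$ for $t\ge T$. Now run the argument with $\eps/11$ in place of $\eps$, which can only increase $s^-$.
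\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tip}]
By uniqueness, $x^*(s)$ is a constant vector. Its value $x$ is determined by
\[
s=\frac{\delta x}{\delta+\beta(1-x)(x-\theta)}.
\]
Hence $g=r$ and $D=0$, and $r(s)=x-s$ equals the integrand in \eqref{eq:A}. It is negative on $(0,\theta)$ and positive on $(\theta,1)$. Since $\int_0^1x\,ds+\int_0^1s\,dx=1$, we have $G_i(1)=\int_0^1(x-s)\,dx=\mathcal A$. So the unique maximizer of $G_i$ is $0$ if $\mathcal A<0$, and it is $1$ if $\mathcal A>0$.

(a) Choose a tolerance below $1/2$ for which $s^+\le1/2$. Since $D=0$, the proof of Theorem \ref{th:ceiling} excludes only speeds below a constant. The hit has excess at least $1/2$, so no sufficiently cheap campaign approaches it.

(b) Apply Theorem \ref{th:mixing} with $m=\theta/2$ and tolerance $\min\{|r(m)|,1/4\}$.

(c) Choose a tolerance at most $\eps/3$ for which $s^-$ and $x^*(s^-)$ are at least $1-\eps/3$. Seed the set given by Theorem \ref{th:transitive}. At time $T$, apply the further seed $\max\{1-x(T),1-o(T)\}$, which costs at most $2\eps/3$. The state is then the hit, and the total cost is at most $\eps$.
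\end{proof}

\begin{thebibliography}{99}
\bibitem{granovetter} M. Granovetter, ``Threshold models of collective behavior,'' \emph{Amer. J. Sociol.}, vol. 83, 1978.
\bibitem{centola2018} D. Centola, J. Becker, D. Brackbill, and A. Baronchelli, ``Experimental evidence for tipping points in social convention,'' \emph{Science}, vol. 360, 2018.
\bibitem{centolamacy} D. Centola and M. Macy, ``Complex contagions and the weakness of long ties,'' \emph{Amer. J. Sociol.}, vol. 113, 2007.
\bibitem{centola2010} D. Centola, ``The spread of behavior in an online social network experiment,'' \emph{Science}, vol. 329, 2010.
\bibitem{eckles} D. Eckles, E. Mossel, M. A. Rahimian, and S. Sen, ``Long ties accelerate noisy threshold-based contagions,'' \emph{Nature Human Behaviour}, 2024.
\bibitem{ruf} S. F. Ruf, K. Paarporn, and P. E. Par\'e, ``Going viral: Stability of consensus-driven adoptive spread,'' \emph{IEEE Trans. Netw. Sci. Eng.}, 2020; arXiv:1809.04581.
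\bibitem{she} B. She, J. Liu, S. Sundaram, and P. E. Par\'e, ``On a networked SIS epidemic model with cooperative and antagonistic opinion dynamics,'' \emph{IEEE Trans. Control Netw. Syst.}, 2022.
\bibitem{samadi} S. Samadi, J. I. Caiza, S. Gracy, and P. E. Par\'e, ``A networked SIS epidemic--opinion model with higher-order interactions,'' arXiv:2608.31032, 2026.
\bibitem{alutto} M. Alutto, F. Dabbene, A. Fontan, K. H. Johansson, and C. Ravazzi, ``Competition, switching, and control in coupled adoption-opinion dynamics,'' arXiv:2611.04407, 2026.
\bibitem{morris} S. Morris, ``Contagion,'' \emph{Rev. Econ. Stud.}, vol. 67, 2000.
\bibitem{peski} M. P\k{e}ski, ``Random utility coordination games on networks,'' \emph{Theoretical Economics}, 2025.
\bibitem{montanari} A. Montanari and A. Saberi, ``The spread of innovations in social networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 107, 2010.
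\bibitem{fife} P. C. Fife and J. B. McLeod, ``The approach of solutions of nonlinear diffusion equations to travelling front solutions,'' \emph{Arch. Ration. Mech. Anal.}, vol. 65, 1977.
\bibitem{aronson} D. G. Aronson and H. F. Weinberger, ``Multidimensional nonlinear diffusion arising in population genetics,'' \emph{Adv. Math.}, vol. 30, 1978.
\bibitem{kudekar} S. Kudekar, T. Richardson, and R. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{yedla} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{keener} J. P. Keener, ``Propagation and its failure in coupled systems of discrete excitable cells,'' \emph{SIAM J. Appl. Math.}, vol. 47, 1987.
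\bibitem{berestycki} H. Berestycki, J. Bouhours, and G. Chapuisat, ``Front blocking and propagation in cylinders with varying cross section,'' \emph{Calc. Var. Partial Differential Equations}, vol. 55, 2016.
\bibitem{smith} H. L. Smith, \emph{Monotone Dynamical Systems}. Amer. Math. Soc., 1995.
\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, 2008.
\bibitem{kipnis} C. Kipnis and S. R. S. Varadhan, ``Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions,'' \emph{Comm. Math. Phys.}, vol. 104, 1986.
\bibitem{modica} L. Modica, ``A gradient bound and a Liouville theorem for nonlinear Poisson equations,'' \emph{Comm. Pure Appl. Math.}, vol. 38, 1985.
\bibitem{leeperes} J. R. Lee and Y. Peres, ``Harmonic maps on amenable groups and a diffusive lower bound for random walks,'' \emph{Ann. Probab.}, vol. 41, 2013.
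\bibitem{erschler} A. Erschler and N. Ozawa, ``Finite-dimensional representations constructed from random walks,'' arXiv:1609.08585.
\end{thebibliography}

\end{document}
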